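# A short proof of the testing guarantees for sub-Gaussian exponential families

Claude

*Autonomous unpublished manuscript*

**MSC 2020 subject classifications:** 62F03.

**Keywords and phrases:** Hypothesis testing, exponential families, separating hyperplanes.

Goldenshluger, Juditsky and Nemirovski [4], referred to below as GJN, construct nearly optimal tests between convex hypotheses by solving a saddle-point problem. Agarwal [1, Proposition 1] extended their guarantees to exponential families with a smooth and strongly convex log-partition function. This note gives a short proof of all three parts of his result, for an arbitrary norm and with the same constants. One separating hyperplane produces both saddle-points explicitly, and the two statistical bounds follow from the two sides of one pointwise inequality between densities. The argument uses no lemma of [1] or [4], no minimax theorem, and no optimality property of the likelihood ratio.

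## 1. Setup

We observe $\omega\in\Omega\subseteq\mathbb R^d$ with density $p_\mu(\omega)=\exp(\langle\mu,\omega\rangle-A(\mu))$ relative to a measure $P$. All integrals are taken against $P$. Write $m_\mu=\nabla A(\mu)$ for the mean parameter, and fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$.

The hypotheses are $H_X:\mu\in X$ and $H_Y:\mu\in Y$, where $X$ and $Y$ are nonempty. A test is a measurable function $T:\Omega\to[0,1]$ giving the probability of choosing $H_Y$. Its risk is

$$\sup_{x\in X}\int Tp_x+\sup_{y\in Y}\int(1-T)p_y .$$

We need two consequences of the assumptions in [1]. The first is that *the mean sets $\nabla A(X)$ and $\nabla A(Y)$ are convex and compact*. Their convexity is a standing assumption there, and their compactness follows from that of $X$ and $Y$. The second is that, for positive constants $\lambda$ and $L$,

$$\frac\lambda2\|h\|^2\le A(\mu+h)-A(\mu)-\langle m_\mu,h\rangle\le\frac L2\|h\|^2
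\qquad(\mu\in X\cup Y,\ h\in\mathbb R^d).\tag{1}$$

The left inequality is $\lambda$-strong convexity. The right one results from integrating an $L$-Lipschitz gradient along a segment. These are the inequalities that [1] applies, for every increment $h$, to obtain its quadratic bounds. We return to the range of $h$ after the proof.

## 2. Quadratic saddle-point problems and earlier arguments

For $c>0$, $\phi\in\mathbb R^d$ and $[x;y]\in X\times Y$, put

$$\Phi_c(\phi,[x;y])=\langle m_y-m_x,\phi\rangle+c\|\phi\|^2 .$$

The functions studied in [1] are $\overline\Phi=\Phi_L$ and $\underline\Phi=\Phi_\lambda$. A saddle-point of $\Phi_c$ is a point $(\phi_*,[x_*;y_*])$ such that

$$\Phi_c(\phi_*,[x;y])\le\Phi_c(\phi_*,[x_*;y_*])\le\Phi_c(\phi,[x_*;y_*])$$

for all $\phi$ and $[x;y]$. The middle term is its value, which is the same for all saddle-points.

Agarwal obtains saddle-points from the existence argument of GJN, and bounds the risk from above by adapting their Lemma A.1. His lower bound adapts their Lemma A.2. It compares $\underline\Phi$ with the GJN objective and minimizes that objective over detectors, using the likelihood ratio to identify the minimum in terms of the Hellinger affinity. That affinity is then compared with the testing affinity, and the latter with the risk.

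The closest later work is that of Juditsky and Nemirovski [6, Section 3.1 and Proposition 3.1]. They treat general convex-concave bounds on cumulant generating functions, and obtain saddle-points from the Sion–Kakutani theorem and coercivity. This covers the first two claims below, but not the third.

The ideas we borrow are classical. Testing Gaussian means by separating a closest pair is attributed to Chernoff in [5], and Euclidean versions of the formulas (2) below appear in [4, Section 2.3.1] and [6, Section 3.2.3]. Separation in a general norm is the usual argument for minimum norm duality [7]. Our second step is the Chernoff bound of [1, 4, 6], written pointwise. The third uses the midpoint parameter, familiar from the formula for the Hellinger affinity in an exponential family [8]. It ends with Le Cam's Cauchy–Schwarz argument (see [9, Lemma 2.3]), applied directly to the given test.

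## 3. A direct proof by comparison of densities

Choose $[x_0;y_0]\in X\times Y$ minimizing $\|m_x-m_y\|_*$, which is possible by compactness, and call the minimum $\Delta$. The following is Agarwal's proposition, with the saddle-point values made explicit.

**Proposition 1.** *Under the assumptions of Section 1, the following hold.*

1. *Each of $\overline\Phi$ and $\underline\Phi$ has a saddle-point. The respective values are $2\ln\overline\epsilon$ and $2\ln\underline\epsilon$, where*
$$\overline\epsilon=e^{-\Delta^2/(8L)},\qquad\underline\epsilon=e^{-\Delta^2/(8\lambda)}.\tag{2}$$
2. *Given any saddle-point $(\phi_*,[x_*;y_*])$ of $\overline\Phi$, define the detector*
$$\psi(\omega)=\big\langle\phi_*,\ \omega-\tfrac12(m_{x_*}+m_{y_*})\big\rangle .$$
*The test that chooses $H_X$ exactly when $\psi(\omega)\ge0$ has risk at most $2\overline\epsilon$.*
3. *If some test has risk at most $2\epsilon$, where $0\le\epsilon\le\frac12$, then $\underline\epsilon\le2\sqrt{\epsilon(1-\epsilon)}$.*

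The constant term of $\psi$ is the one selected in the proof in [1]. The restriction $\epsilon\le\frac12$ is implicit there, since a constant test already has risk $1$.

*Proof.* The ratio $e^{\langle h,\omega-m_\mu\rangle}p_\mu(\omega)/p_{\mu+h}(\omega)$ equals the exponential of the middle term of (1). Thus (1) says that, for every $\omega$,

$$e^{\lambda\|h\|^2/2}\,p_{\mu+h}(\omega)\ \le\ e^{\langle h,\omega-m_\mu\rangle}\,p_\mu(\omega)\ \le\ e^{L\|h\|^2/2}\,p_{\mu+h}(\omega).\tag{3}$$

1. Suppose $\Delta>0$. The convex set $\nabla A(X)-\nabla A(Y)$ is disjoint from the ball $\{b:\|b\|_*<\Delta\}$. Any two disjoint nonempty convex subsets of $\mathbb R^d$ are weakly separated by a nonzero linear functional [2, Section 2.5.1]. Hence there is a vector $u$ with $\|u\|=1$ and
$$\langle u,m_x-m_y\rangle\ge\sup_{\|b\|_*<\Delta}\langle u,b\rangle=\Delta\qquad(x\in X,\ y\in Y).$$
Set $\phi_c=\Delta u/(2c)$, or $\phi_c=0$ if $\Delta=0$. For all $\phi$ and $[x;y]$,
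$$\Phi_c(\phi_c,[x;y])\le-\frac{\Delta^2}{4c}\le c\|\phi\|^2-\Delta\|\phi\|\le\Phi_c(\phi,[x_0;y_0]).\tag{4}$$
So $(\phi_c,[x_0;y_0])$ is a saddle-point with value $-\Delta^2/(4c)$. Take $c=L$ and $c=\lambda$.

2. For $x\in X$, the right half of (3) with $(\mu,h)=(x,-\phi_*)$ gives
$$e^{-\psi}p_x\le\exp\!\big(-\psi(m_x)+\tfrac L2\|\phi_*\|^2\big)\,p_{x-\phi_*}.$$
Since $x_*$ maximizes $\overline\Phi(\phi_*,[\,\cdot\,;y_*])$, the exponent is largest at $x=x_*$, where it equals $\frac12\overline\Phi(\phi_*,[x_*;y_*])=\ln\overline\epsilon$. The same reasoning applies to $(\mu,h)=(y,\phi_*)$ for $y\in Y$. Therefore
$$e^{-\psi}p_x\le\overline\epsilon\,p_{x-\phi_*},\qquad e^{\psi}p_y\le\overline\epsilon\,p_{y+\phi_*}.\tag{5}$$
Integrating over $\{\psi<0\}$ and $\{\psi\ge0\}$ respectively bounds each error probability by $\overline\epsilon$.

3. Let $p=p_{x_0}$, $q=p_{y_0}$, $r=p_{(x_0+y_0)/2}$ and $v=(x_0-y_0)/2$. Multiply the left halves of (3) for $(\mu,h)=(x_0,-v)$ and $(y_0,v)$. The factors $e^{\pm\langle v,\omega\rangle}$ cancel, and (4) gives
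$$pq\ge e^{\underline\Phi(v,[x_0;y_0])}\,r^2\ge\underline\epsilon^{\,2}r^2.\tag{6}$$
For a test $T$ of risk at most $2\epsilon$, split $p+q$ according to whether the decision is wrong or right:
$$f=Tp+(1-T)q,\qquad g=(1-T)p+Tq .$$
Then $fg=pq+T(1-T)(p-q)^2\ge pq$. Also $s:=\int f\le2\epsilon\le1$ and $\int g=2-s$. By (6) and the Cauchy–Schwarz inequality,
$$\underline\epsilon=\int\underline\epsilon\,r\le\int\sqrt{fg}\le\sqrt{s(2-s)}\le2\sqrt{\epsilon(1-\epsilon)}.\qquad\square$$

The formulas (2) determine the gap between the two bounds, which is left unquantified in [1]: we always have $\underline\epsilon=\overline\epsilon^{\,L/\lambda}$. Moreover, the pointwise inequalities (5) and (6) can be multiplied over $n$ independent observations. Claims 2 and 3 then hold with the detector $\sum_i\psi(\omega_i)$ and with $\overline\epsilon^{\,n}$, $\underline\epsilon^{\,n}$ in place of $\overline\epsilon$, $\underline\epsilon$. For $\Delta>0$ and $0<\epsilon<\frac12$, the least sample size $n_*$ that allows risk at most $2\epsilon$ therefore satisfies

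$$\frac{4\lambda}{\Delta^2}\ln\frac1{4\epsilon(1-\epsilon)}\le n_*\le\Big\lceil\frac{8L}{\Delta^2}\ln\frac1\epsilon\Big\rceil .$$

This has the logarithmic dependence on $1/\epsilon$ known for simple hypotheses [3].

The proof also shows how much of (1) is needed. Claim 1 uses none of it. Claim 2 uses only the upper bound, from $x$ to $x-\phi_*$ and from $y$ to $y+\phi_*$. Claim 3 uses only the lower bound, from $x_0$ and $y_0$ to their midpoint. Suppose, then, that smoothness and strong convexity are known only on a convex set $\mathcal M\supseteq X\cup Y$. Claims 1 and 3 remain valid, and so does Claim 2 if $\mathcal M$ contains $X-\phi_*$ and $Y+\phi_*$.

Some control at such additional points is necessary. In particular, the remark in [1] about restricting the assumptions to $X\cup Y$ must be read as restricting the base point $\mu$, as in (1). Two examples show that the stronger readings are false.

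- Take $P$ uniform on $\{-1,1\}$, so that $A=\ln\cosh$, and let $X=\{t\}$, $Y=\{-t\}$ with $t>0$. Between these two points both assumptions hold with $L=\lambda=(\tanh t)/t$, which gives $\underline\epsilon=e^{-(t\tanh t)/2}$. The sign test has risk $2\epsilon$ with $2\sqrt{\epsilon(1-\epsilon)}=1/\cosh t$. Claim 3 would thus fail for large $t$.

- Take $P$ to be the law of $(\xi,\xi+\eta)$, where $\xi$ is standard normal and $\eta+1$ is an independent Poisson variable of mean $1$. Then $A(\mu)=\frac12(\mu_1+\mu_2)^2+e^{\mu_2}-1-\mu_2$. On the strip $\mathcal M=\{|\mu_2|<1\}$, this function is strongly convex and has a $5$-Lipschitz gradient in the Euclidean norm. Let $X=\{(t,0)\}$ and $Y=\{(-t,0)\}$ with $t$ a positive integer. Then $\overline\epsilon=e^{-t^2/5}$, and the test chooses $H_X$ when $2\xi+\eta\ge0$. Under $H_Y$, the event $\{\xi\ge-t,\ \eta=2t\}$ causes an error and has probability $1/(2e\,(2t+1)!)$. Claim 2 would thus fail for large $t$.

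To conclude, the quadratic problems of [1] are solved by a closest pair of means and a separating hyperplane. Once these are chosen, smoothness bounds the densities on the error regions by $\overline\epsilon$ times another density. Strong convexity bounds the geometric mean of the two closest densities from below by $\underline\epsilon$ times another density. Both risk bounds then follow because densities integrate to one.
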